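# TENSOR TRAINS IN A FIXED NUMBER FORMAT: THE RANK COST OF HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a low-rank tensor can be represented when its factors are stored in a fixed low precision format with bounded range. We show that a tensor train of order $d$, fixed rank, and fixed mode size can be approximated to relative accuracy $\varepsilon$ by a scalar multiple of a tensor train with entries in $\{-1,0,1\}$ and rank $O(L)$, where $L=\log(d/\varepsilon)$. This holds for large $d$ and $e^{-cd}\le\varepsilon<1/4$. The construction extends to tree networks and isometric networks of bounded degree. We then prove that some tensor trains require rank $\Omega(L/\log^2L)$. This lower bound also holds for the total rank of any weighted sum of low precision corrections. Finally, when each correction has bounded rank, we show that additive iterative refinement needs exponentially many corrections in $d$, even for some rank-one tensors.

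**Key words.** Tensor train, low precision, iterative refinement, noise shaping, geometry of numbers.

**AMS subject classifications.** 15A69, 65F55, 65G50, 11H06

## 1. Introduction.

Low-rank tensor formats, such as the tensor train (TT) [12], replace the $n^d$ entries of a tensor of order $d$ by a few small cores. Low precision number formats offer a second kind of compression, and current hardware is fastest on very short formats. It is therefore natural to ask how far the two can be combined.

Baboulin, Kaya, Mary, and Robeyns [2] propose an iterative refinement method for this purpose. It approximates the current residual by a low-rank tensor with low precision cores, and adds this correction to the iterate with a high precision weight. They prove that the low precision affects the speed of convergence but not the attainable accuracy, provided that each correction reduces the residual by a fixed factor.

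This proviso is delicate at high order. Rounding the cores with unit roundoff $u$ typically moves a tensor train by about $\sqrt d\,u$ in relative norm, so that in a fixed format no correct digit is left once $d$ is large. Splitting each entry into several words, as in multiword matrix multiplication [13], requires an exponent range that grows with the accuracy. This leaves a basic question open. Can one fixed format represent tensors of arbitrarily high order accurately, and at what cost in rank?

Several works address related questions. Saha, Srivastava, and Pilanci [15] bound the error of quantized low-rank matrix factors. Gribonval, Mary, and Riccietti [11] exploit scaling invariance to quantize rank-one matrices optimally. El Mountasser and Jbilou [8] study when the memory saved by lowering the precision of matrix or TT factors is better spent on a larger rank. Riasanovsky and El Kazdadi [14] greedily approximate tensors by weighted sums of rank-one sign tensors. To our knowledge, these works do not determine how the rank must grow with the order and the accuracy in a fixed format.

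In this paper, we determine this growth for tensor trains, up to a factor that is polylogarithmic in the rank. Fix the format, the mode size $n\ge2$, and the rank $r$ of the input, and let $L=\log(d/\varepsilon)$. For large $d$ and $e^{-cd}\le\varepsilon<1/4$, the smallest rank $R$ that achieves relative accuracy $\varepsilon$ for every input satisfies

$$c\,\frac{L}{\log^2L}\le R\le C\,L, \tag{1.1}$$

with constants depending on the fixed parameters.

The upper bound holds with entries in $\{-1,0,1\}$ and one high precision scalar for the whole tensor. It is linear in $r$, up to a term $\log r$ added to $L$. It has no counterpart for matrices, which need a rank polynomial in $1/\varepsilon$ in the same model. Its proof adapts noise shaping from analog-to-digital conversion [6, 7] to the bonds of a network. The use of an auxiliary eigenvector to make simple matrices act like more complicated ones also appears in catalytic embeddings of quantum circuits [1].

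The lower bound is our main result. A core has $nR^2$ entries, so counting bits suggests only $R\gtrsim\sqrt L$. We show that rank $O(\sqrt L)$ is indeed attainable when the exponent range is unbounded, so the standard model of floating-point arithmetic gives a different answer from any fixed format. We prove (1.1) by studying the lattices generated by the slices of an integer tensor.

Our results concern the storage of the factors. As in the recompression and residual steps of [2], computing and contracting the cores uses higher precision. We do not optimize constants and report no experiments.

Section 2 describes the construction and its error analysis. Section 3 proves the lower bound. Section 4 treats additive refinement and the role of the exponent range, and section 5 concludes.

### 1.1. Notations.

We write $\|\cdot\|$ for the Frobenius norm and $\log$ for the natural logarithm. From now on, $c$ and $C$ denote positive absolute constants.

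A *network* is a connected simple graph with $N\ge2$ nodes and a core $G_v$ at each node $v$. The core has one mode for each of its $\Delta_v\le\Delta$ edges, called bonds, and one outer mode of size at most $n$ (possibly 1). Contracting all bonds gives a tensor $X$. The *rank* of the network is its largest bond dimension. A TT is a network on a path, with $N=d$.

Orient the edges acyclically, and let $\|G_v\|_2$ be the operator norm of $G_v$ as a map from its incoming bonds to its other modes. Applying these maps in topological order gives

$$\|X\|\le\prod_v\|G_v\|_2. \tag{1.2}$$

The network is *normalized* if $\|X\|=1$ and $\|G_v\|_2\le1$ for all $v$. A network of isometries is normalized, even if its graph has cycles. Any nonzero tree network can be normalized by QR factorizations and one scaling, without increasing its rank. This covers the TT, Tucker, and hierarchical Tucker formats.

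For an integer $Q\ge1$, a network is *$Q$-bounded* if all its core entries are integers of modulus at most $Q$. Every finite binary format lies in $\{-Q,\dots,Q\}$ for some $Q$, after scaling by a power of two, and the usual formats contain $\{-1,0,1\}$. Our lower and upper bounds therefore apply to all of these formats. One scaling factor per core is allowed, since such factors merge into a single scalar.

## 2. Refinement inside the bonds.

We enlarge each bond by a factor $m$ and place the data along one direction $z\in\mathbb R^m$. We then round in such a way that the errors are almost orthogonal to $z$. The errors are not small, but they hardly interact with the data. They form a second network, whose norm decays geometrically with the number of nodes.

Let $B\ge2$, $\ell\ge1$, and $m\ge2\ell$ be integers. Set $B_j=1$ for $j<m-\ell$ and $B_j=B$ for $m-\ell\le j<m$. Let $P$ be the $m\times m$ lower bidiagonal matrix with unit diagonal and $P_{j+1,j}=-B_j$. Let $z$ be the positive unit vector with $z_{j+1}=z_j/B_j$. Then $P^Tz=z_me_m$, and at least half of the entries of $z$ equal $z_1$. Hence

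$$\|P^Tz\|\le B^{-\ell},\qquad \max_j z_j\le\sqrt{2/m},\qquad \|P\|_\infty,\ \|P\|_2\le B+1. \tag{2.1}$$

Let $\mathcal P_v$ be the operator that applies $I\otimes P$ to each enlarged bond of node $v$. In Algorithm 2.1, "round" maps each entry to an integer at distance less than one.

**Algorithm 2.1** Conversion to integer cores.

> **Input:** a normalized network for $X$; bounds $g_v$ on the moduli of the entries of $G_v$; parameters $Q,B,\ell,m$.
> **Output:** integer cores $M_v$, with contraction $Z$, and a scalar $\alpha$.
>
> 1. For each $v$, set $\lambda_v=\dfrac{Q}{2g_v}\Big(\dfrac m2\Big)^{\Delta_v/2}$.
> 2. Form $T_v=\lambda_v\,G_v\otimes z^{\otimes\Delta_v}$, with one copy of $z$ on each bond.
> 3. Compute $M_v=\mathcal P_v\,\mathrm{round}(\mathcal P_v^{-1}T_v)$.
> 4. Set $\alpha=\prod_v\lambda_v^{-1}$.

### 2.1. Error analysis.

Write $M_v=T_v+\mathcal P_v\Xi_v$, where the entries of $\Xi_v$ have modulus less than one, and define

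$$\kappa_v=(B+1)^{\Delta_v}\|\Xi_v\|_2/\lambda_v .$$

**Lemma 2.1.** *If $(B+1)^\Delta\le Q/2$ and $NB^{-\ell}\le1$, then the output of Algorithm 2.1 is $Q$-bounded and*

$$\|X-\alpha Z\|\le 4NB^{-\ell}\prod_v\max(1,\kappa_v)+\prod_v\kappa_v .$$

*Proof.* The cores $M_v$ are integer because $P$ is. By (2.1), the entries of both $T_v$ and $\mathcal P_v\Xi_v$ have modulus at most $Q/2$.

Expand $\alpha Z$ by multilinearity, indexing the terms by the set $S$ of nodes at which $\mathcal P_v\Xi_v/\lambda_v$ is chosen. The term $S=\emptyset$ is $X$, since $z^Tz=1$. A general term is a network with cores $\Xi_v/\lambda_v$ in $S$ and $G_v$ outside $S$. Each edge inside $S$ carries the matrix $I\otimes P^TP$, and each edge of the boundary $\partial S$ carries $I\otimes P^Tz$. By (1.2) and (2.1), the norm of this term is at most

$$B^{-\ell|\partial S|}\prod_{v\in S}\kappa_v .$$

The set of all nodes contributes at most $\prod_v\kappa_v$. Any other nonempty $S$ cuts a nonempty set of edges of a fixed spanning tree, and these edges determine $S$ up to complementation. The sum of $B^{-\ell|\partial S|}$ over such sets is therefore at most $2\big((1+B^{-\ell})^{N-1}-1\big)\le4NB^{-\ell}$. ∎

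We will always take $B=\lfloor Q^{1/(2\Delta)}\rfloor-1$, with $Q\ge9^\Delta$. Then

$$B\ge\max\big(2,Q^{1/(4\Delta)}\big),\qquad (B+1)^\Delta\le\sqrt Q\le Q/2. \tag{2.2}$$

The choice $g_v=1$ is always valid. For a network of rank at most $r$, bounding $\|\Xi_v\|_2$ by $\|\Xi_v\|\le(n(rm)^{\Delta_v})^{1/2}$ then gives

$$\kappa_v\le2\big(n(2r)^{\Delta_v}/Q\big)^{1/2}, \tag{2.3}$$

which does not depend on $m$.

**Theorem 2.2.** *Let $X$ be given by a normalized network of rank at most $r$, and let $Q_0=16n^2(3r)^{2\Delta}$. If $Q\ge Q_0$ and $2Q^{-N/4}\le\varepsilon<1$, there are a scalar $\alpha$ and a $Q$-bounded network $Z$ on the same graph with $\|X-\alpha Z\|\le\varepsilon$ and rank at most*

$$2r\left\lceil\frac{4\Delta\log(8N/\varepsilon)}{\log Q}\right\rceil .$$

*Moreover, any $Q$-bounded network can be rewritten exactly as a $1$-bounded network on the same graph, with its rank multiplied by at most $Q^2$.*

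*Proof.* Take $g_v=1$, $\ell=\lceil4\Delta\log(8N/\varepsilon)/\log Q\rceil$, and $m=2\ell$. By (2.2), $4NB^{-\ell}\le\varepsilon/2$. By (2.3), $\kappa_v\le Q^{-1/4}$. Lemma 2.1 gives the first claim.

For the second, write each core as a sum of $Q$ cores with entries in $\{-1,0,1\}$. Attach the summation index to one bond of that core, and make the neighboring core independent of this index. Each bond receives at most two such indices. ∎

Taking $Q=Q_0$ shows that entries in $\{-1,0,1\}$ and rank $O(\log(N/\varepsilon))$ suffice for fixed $n$, $r$, and $\Delta$, as long as $\varepsilon\ge2Q_0^{-N/4}$.

### 2.2. Rank bounds for tensor trains.

For small $Q$, the dependence on $r$ in Theorem 2.2 is poor. For tensor trains, randomization makes it essentially linear.

**Theorem 2.3.** *Let $X$ be a TT of order $d$, mode size $n$, and rank at most $r$. Let $Q\ge1$, $0<\varepsilon<1$, and*

$$k=\left\lceil\frac{\log(dnr/\varepsilon)}{\log(2Q)}\right\rceil .$$

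*If $d\ge Ck$, there are a scalar $\alpha$ and a $Q$-bounded TT $Z$ with $\|X-\alpha Z\|\le\varepsilon\|X\|$ and rank*

$$R\le C\,r\,k\,\big(1+nQ^{-1/3}\big).$$

*Proof.* By the last claim of Theorem 2.2, we may assume $Q\ge81$. Normalize the train, oriented from left to right. Replace $r$ by the smallest power of two that is at least $r$, and pad all bonds with zeros to dimension $r$.

Insert $O_tO_t^T$ on bond $t$, where $O_t$ is an orthogonal Hadamard matrix whose rows are multiplied by independent random signs. The interior cores become $O_{t-1}^TG_t(i)O_t$. The rows of $O_{t-1}^TG_t(i)$ have norm at most one and are independent of $O_t$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all interior entries have modulus at most

$$g=\sqrt{\omega/r},\qquad \omega=2\log(4dnr^2).$$

Fix such signs. Take $g_v=g$ for the interior cores and $g_v=1$ for the two end cores.

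Use independent unbiased stochastic rounding in Algorithm 2.1. An interior $\Xi_v$ is then an $nrm\times rm$ matrix with independent centered entries of modulus at most one. Such a matrix has operator norm at most $C_0\sqrt{nrm}$ with probability at least $1/2$, for an absolute constant $C_0$ [17, Thm. 4.4.5]. Repeat the rounding of each interior core until this holds. By (2.2) with $\Delta=2$,

$$\kappa_v\le4C_0\sqrt{n\omega/(mQ)} .$$

Now choose

$$\ell=\left\lceil\frac{8\log(8dnr/\varepsilon)}{\log Q}\right\rceil,\qquad m=\max\Big(2\ell,\ \big\lceil16C_0^2\,n\omega/\sqrt Q\,\big\rceil\Big).$$

Then $\kappa_v\le Q^{-1/4}$ in the interior, and (2.3) gives $\kappa_v\le\sqrt{nr}$ at the ends. Lemma 2.1 bounds the error by

$$nr\big(4dQ^{-\ell/8}+Q^{-(d-2)/4}\big),$$

which is at most $\varepsilon$ when $d\ge\ell/2+2$. Since $\ell\le Ck$ and $\omega\le Ck\log(2Q)$, the rank $rm$ satisfies the stated bound. ∎

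Some condition on the order is necessary. The entries of a $Q$-bounded TT of rank $R$ are integers of modulus at most $(QR)^d$. Take $X=e_1\otimes\cdots\otimes e_1\otimes(1,\theta)$ with $\theta=(QR)^{-d}/2$. The point $(1,\theta)$ is at distance at least $\theta/\sqrt2$ from every line spanned by a pair of such integers. Relative accuracy $\varepsilon$ therefore requires

$$R\ge(4\varepsilon)^{-1/d}/Q .$$

For matrices, and for any fixed order, the rank must be polynomial in $1/\varepsilon$.

## 3. A lower bound on the rank.

We allow more general approximations than those of section 2. A *$Q$-bounded sum* is a tensor $F=\sum_i\alpha_iZ^{(i)}$, where the $\alpha_i$ are arbitrary real numbers and the $Z^{(i)}$ are $Q$-bounded TTs. Its *total rank* is the sum of the ranks of the $Z^{(i)}$.

**Theorem 3.1.** *Let $n\ge2$, $Q\ge1$, $R\ge r\ge1$, $w=\lceil\log(2R)/\log n\rceil$, and $d\ge4w$. There is a TT $X$ of order $d$, mode size $n$, and rank at most $r$ such that every $Q$-bounded sum $F$ of total rank at most $R$ satisfies*

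$$\frac{\|X-F\|}{\|X\|}\ge\min\Big(\frac14,\ \sqrt d\,(2QRn)^{-4000\,wR/r}\Big).$$

The proof associates a lattice with each bond and filters it by scale. We measure how much of $F$ is visible to the dual lattice below a given scale, and raise that scale as we move along the train. Initially nothing is visible, and at the end everything is. A Diophantine argument shows that each new lattice direction contributes only $O(w\log(2QRn))$ bits to this growth, and an averaging argument shows that only $O(R)$ directions are needed.

### 3.1. Two preliminary lemmas.

The first lemma collects properties of the canonical filtration of Stuhler [16] and Grayson [10]. We use Banaszczyk's transference theorem [3]: for a lattice of rank $R$, the covering radius times the length of a shortest nonzero dual vector is at most $R/2$.

**Lemma 3.2.** *To each Euclidean lattice $\Lambda$ of rank at most $R$ and each $\rho>0$, one can associate a subspace $W=W(\Lambda,\rho)$, spanned by lattice vectors, with the following properties.*

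*(a) Every vector of $\Lambda\setminus W$ is at distance greater than $\rho$ from $W$.*

*(b) Every point of $W$ is within distance $R\rho/2$ of $\Lambda\cap W$.*

*(c) If a linear map of norm at most one sends $\Lambda$ into $\Lambda'$, and $\rho\le\rho'$, then it sends $W(\Lambda,\rho)$ into $W(\Lambda',\rho')$.*

*Proof.* Among the sublattices $\Gamma\subseteq\Lambda$ that minimize $\det\Gamma/\rho^{\operatorname{rank}\Gamma}$, choose one of largest rank, and let $W$ be its span. Here $\det\{0\}=1$. Minimality gives $\Gamma=\Lambda\cap W$.

Identify quotient lattices with orthogonal projections. Since determinants multiply, the choice of $\Gamma$ has two consequences:

1. Every nonzero sublattice $\Sigma$ of $\Lambda/\Gamma$ has $\det\Sigma>\rho^{\operatorname{rank}\Sigma}$.
2. Every quotient lattice $\Sigma$ of $\Gamma$ has $\det\Sigma\le\rho^{\operatorname{rank}\Sigma}$.

The rank-one case of the first statement is (a). The rank-one case of the second says that nonzero vectors of the dual of $\Gamma$ have length at least $1/\rho$, which gives (b) by transference.

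For (c), let $\Sigma$ be the image of $\Gamma$ in $\Lambda'/\Gamma'$. It is the image of a quotient of $\Gamma$ under an injective map of norm at most one. Hence $\det\Sigma\le(\rho')^{\operatorname{rank}\Sigma}$, and the first statement forces $\Sigma=\{0\}$. ∎

Applying (c) to the identity shows that $W(\Lambda,\rho)$ increases with $\rho$.

**Lemma 3.3.** *Let $\tilde x$ be the tensor product of $w$ vectors of $\mathbb R^n$ whose entries are independent and uniform in $[-1,1]$. For every nonzero integer tensor $p$,*

$$\mathbb E\,|\langle p,\tilde x\rangle|^{-1/2}\le2^w .$$

*Proof.* For $\xi$ uniform in $[-1,1]$ and $a\neq0$, we have $\mathbb E|a\xi+b|^{-1/2}\le2|a|^{-1/2}$. Choose a nonzero slice of $p$ in the first mode, integrate over the corresponding entry of the first factor, and use induction on $w$. For $w=0$, $p$ is a nonzero integer. ∎

### 3.2. The hard tensor and the slice lattices.

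Set

$$H=(2QRn)^{8w},\qquad T=9R^3H,\qquad J=\lfloor d/(2w)\rfloor\ge2.$$

Identify $(\mathbb R^n)^{\otimes w}$ with $\mathbb R^D$, where $D=n^w\ge2R$. We claim that there are unit rank-one tensors $x_1,\dots,x_r\in\mathbb R^D$ such that

$$\prod_{a\in A}|\langle p,x_a\rangle|\ge H^{-21\nu} \tag{3.1}$$

whenever $1\le\nu\le R$, $|A|\le2\nu$, and $p$ is a nonzero integer vector supported on the first $2\nu$ coordinates with $\|p\|_\infty\le T$.

To see this, draw $\tilde x_1,\dots,\tilde x_r$ independently as in Lemma 3.3. For given $\nu$, there are at most $(2T+1)^{2\nu}(r+1)^{2\nu}\le H^{8\nu}$ pairs $(p,A)$. For each pair, Markov's inequality gives

$$\Pr\Big[\prod_{a\in A}|\langle p,\tilde x_a\rangle|<H^{-20\nu}\Big]\le H^{-10\nu}\,2^{2\nu w}\le H^{-9\nu}.$$

Since $\sum_{\nu\ge1}H^{-\nu}<1$, some outcome avoids all these events. Normalizing the $\tilde x_a$ costs a factor of at most $n^{w\nu}\le H^\nu$, which proves (3.1).

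Group the first $2wJ$ modes into $2J$ blocks of $w$ modes. Let $f^a_t=e_a$ for odd $t$ and $f^a_t=x_a$ for even $t$, and define

$$X=\sum_{a=1}^r f^a_1\otimes f^a_2\otimes\cdots\otimes f^a_{2J},$$

with a factor $e_1$ in each leftover mode. This tensor has TT rank at most $r$, and $\|X\|^2=r$.

Suppose that $\|X-F\|\le\varepsilon\|X\|$ with $0<\varepsilon\le1/4$. Fix the leftover indices to 1, which increases neither the error nor the ranks. The $Z^{(i)}$ are integer tensors of norm at most $\zeta=n^{d/2}Q^dR^{d-1}$. Since $d\le4wJ$,

$$R\zeta<H^{J/2}. \tag{3.2}$$

**Lattices.** Let $\Lambda_t$ be the lattice generated by all slices of all $Z^{(i)}$ obtained by fixing the first $t$ block indices. It has rank at most $R$. Let $E_t$ be its span, $\Lambda_t^*\subset E_t$ its dual, and

$$W_t(\rho)=W(\Lambda_t^*,\rho).$$

The projections onto $E_t$ of the standard basis tensors belong to $\Lambda_t^*$, have norm at most one, and span $E_t$. On the other hand, a nonzero dual vector has norm at least $1/\zeta$, because it has a nonzero integer inner product with some slice. Parts (a) and (b) of Lemma 3.2 therefore give

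$$W_t(\rho)=E_t\ \text{ if }\rho\ge1,\qquad W_t(\rho)=\{0\}\ \text{ if }\rho<1/(R\zeta). \tag{3.3}$$

For $p\in\mathbb R^D$, let $S_p:E_{t-1}\to E_t$ contract block $t$ with $p$. Its norm is at most $\|p\|$. If $p$ is integer, then $S_p\Lambda_{t-1}\subseteq\Lambda_t$, so the adjoint $S_p^*$ sends $\Lambda_t^*$ into $\Lambda_{t-1}^*$. Applying Lemma 3.2(c) to the maps $S^*_{e_i}$ and taking linear combinations, we get

$$S_p^*W_t(\rho)\subseteq W_{t-1}(\rho)\quad\text{for all }p\in\mathbb R^D. \tag{3.4}$$

**Local errors.** Define $y^a_0=F$ and $y^a_t=S_{f^a_t}y^a_{t-1}\in E_t$, and write

$$y^a_{t-1}=f^a_t\otimes y^a_t+h^a_t. \tag{3.5}$$

The norm of $h^a_t$ is that of the projection of $F$ onto the subspace

$$f_1^a\otimes\cdots\otimes f^a_{t-1}\otimes(f^a_t)^\perp\otimes(\mathbb R^D)^{\otimes(2J-t)}.$$

For $t\ge2$ and $1\le a\le r$, these subspaces are orthogonal to each other and to $X$. Hence

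$$\sum_{t\ge2}\sum_a\|h^a_t\|^2\le\varepsilon^2r. \tag{3.6}$$

Similarly, the scalars $y^a_{2J}$ satisfy $\sum_a(1-y^a_{2J})^2\le r/16$. At least $3r/4$ of them are therefore at least $1/2$.

**Potential.** Let $c^a_t(\rho)$ be the norm of the projection of $y^a_t$ onto $W_t(\rho)$. By (3.4),

$$c^a_t(\rho)\le c^a_{t-1}(\rho). \tag{3.7}$$

We set

$$\delta=\varepsilon\sqrt{12Rr^3/J},\qquad \Psi_t(\rho)=\sum_{a=1}^r\log\big(1+c^a_t(\rho)/\delta\big).$$

### 3.3. Growth of the potential over two blocks.

**Lemma 3.4.** *Let $t$ be even, $2\le t\le2J-2$, $\rho>0$, and*

$$\nu=\max_{s\in\{t,t+1\}}\big(\dim W_s(\rho)-\dim W_s(\rho/H)\big).$$

*Suppose that either $\nu=0$, or $\|h^a_{t+1}\|,\|h^a_{t+2}\|\le\delta/r$ for all $a$. Then*

$$\Psi_{t+2}(\rho)-\Psi_t(\rho/H)\le30\,\nu\log H .$$

*Proof.* Write $\beta_a=c^a_t(\rho/H)$ and $\gamma_a=c^a_{t+2}(\rho)$. We must bound $\sum_a\log\frac{\gamma_a+\delta}{\beta_a+\delta}$. If $\nu=0$, then $\gamma_a\le\beta_a$ by (3.7), so assume $\nu\ge1$.

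*Block $t+1$: only $2\nu$ terms can be large.* By (3.7), there are $\psi_a\in W_{t+1}(\rho)$ with $\|\psi_a\|\le1$ and $\langle\psi_a,y^a_{t+1}\rangle=\gamma_a$. The map

$$\mathcal Bv=\big(\langle e_a\otimes\psi_a,v\rangle\big)_{a=1}^r$$

has norm at most one. By (3.4), it vanishes on the orthogonal complement of $W_t(\rho)$ in $E_t$. By (3.5),

$$\mathcal By^a_t=\gamma_ae_a+\mathcal Bh^a_{t+1}.$$

Let $U\subseteq\mathbb R^r$ be the image under $\mathcal B$ of the orthogonal complement of $W_t(\rho/H)$ in $W_t(\rho)$. Let $\pi_a$ be the squared norm of the projection of $e_a$ onto $U$, so that $\sum_a\pi_a=\dim U\le\nu$. Since $\mathcal By^a_t$ is within distance $\beta_a$ of $U$,

$$\gamma_a\sqrt{1-\pi_a}\le\beta_a+\delta/r .$$

Let $A=\{a:\pi_a>1/2,\ \gamma_a>0\}$, so that $|A|\le2\nu$. As $(1-\pi)^{-1/2}\le e^\pi$ for $0\le\pi\le1/2$, we obtain

$$\sum_{a\notin A}\log\frac{\gamma_a+\delta}{\beta_a+\delta}\le\sum_a\Big(\pi_a+\frac1r\Big)\le2\nu. \tag{3.8}$$

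*Block $t+2$: the large terms yield an approximate integer relation.* For $a\in A$, let $u_a$ be the unit vector along the projection of $y^a_{t+2}$ onto $W_{t+2}(\rho)$. Following Bang [4], choose signs that maximize the norm of $g=\sum_{a\in A}\pm u_a$. Flipping one sign cannot increase this norm, so $|\langle g,u_a\rangle|\ge1$ for all $a\in A$. Also $\|g\|\le r\le R$.

By Lemma 3.2(b), some $\varphi\in\Lambda^*_{t+2}\cap W_{t+2}(\rho)$ lies within distance $R\rho/2$ of $R\rho g$. It satisfies

$$\|\varphi\|\le2R^2\rho,\qquad|\langle\varphi,y^a_{t+2}\rangle|\ge R\rho\gamma_a/2\quad(a\in A). \tag{3.9}$$

Consider the vectors $S_p^*\varphi$ for $p\in\{0,\dots,T\}^{2\nu}$, padded with zeros. They lie in $\Lambda^*_{t+1}\cap W_{t+1}(\rho)$ and have norm at most $4R^3T\rho$. Project them onto the orthogonal complement of $W_{t+1}(\rho/H)$. The projections lie in a space of dimension at most $\nu$, and distinct ones are more than $\rho/H$ apart by Lemma 3.2(a). Comparing volumes, their number is at most

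$$(1+8R^3TH)^\nu\le T^{2\nu}<(T+1)^{2\nu}.$$

Two of them therefore coincide. Subtracting gives a nonzero integer vector $p$, supported on the first $2\nu$ coordinates, with $\|p\|_\infty\le T$ and $S_p^*\varphi\in W_{t+1}(\rho/H)$. By (3.5),

$$\langle S_p^*\varphi,y^a_{t+1}\rangle=\langle p,x_a\rangle\langle\varphi,y^a_{t+2}\rangle+\langle p\otimes\varphi,h^a_{t+2}\rangle .$$

The left side has modulus at most $\|p\|\|\varphi\|\beta_a$ by (3.7), and the last term has modulus at most $\|p\|\|\varphi\|\delta$. With (3.9), this gives $|\langle p,x_a\rangle|\,\gamma_a\le4R\|p\|(\beta_a+\delta)$ for $a\in A$. Since $|\langle p,x_a\rangle|\le\|p\|$,

$$\frac{\gamma_a+\delta}{\beta_a+\delta}\le\frac{5R\|p\|}{|\langle p,x_a\rangle|}\le\frac{H^2}{|\langle p,x_a\rangle|}.$$

By (3.1), the indices in $A$ contribute at most $(4+21)\nu\log H$. Adding (3.8) completes the proof. ∎

### 3.4. Proof of Theorem 3.1.

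For each integer $q$ with $J/2+1\le q\le J$, consider the sequence

$$\Psi_{2j}(H^{j-q}),\qquad j=1,\dots,J.$$

There are $\lfloor J/2\rfloor\ge J/3$ values of $q$. By (3.2) and (3.3), each sequence starts at zero and ends at a value of at least $\frac{3r}4\log\big(1+\frac1{2\delta}\big)$.

For $2\le j\le J$, let $\nu_{q,j}$ be the integer $\nu$ of Lemma 3.4 for $t=2j-2$ and $\rho=H^{j-q}$. For fixed $j$, the differences of dimensions telescope in $q$, so

$$\sum_q\nu_{q,j}\le2R. \tag{3.10}$$

Call $j\ge2$ *bad* if $\|h^a_{2j-1}\|$ or $\|h^a_{2j}\|$ exceeds $\delta/r$ for some $a$. By (3.6), at most $\varepsilon^2r^3/\delta^2=J/(12R)$ indices are bad. Discard every $q$ such that $\nu_{q,j}>0$ for some bad $j$. By (3.10), this discards at most $J/6$ values, and at least $J/6$ remain. Since $\sum_{q,j}\nu_{q,j}\le2RJ$, one remaining value of $q$ satisfies $\sum_j\nu_{q,j}\le12R$.

Lemma 3.4 applies at every step of the corresponding sequence. Summing over the steps gives

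$$\frac{3r}4\log\Big(1+\frac1{2\delta}\Big)\le360R\log H,$$

so $2\delta\ge H^{-480R/r}$. Finally, using $J\ge d/(4w)$ and $r\le R$,

$$\varepsilon\ge\sqrt{\frac{d}{192\,wR^4}}\;H^{-480R/r}\ge\sqrt d\,H^{-481R/r}\ge\sqrt d\,(2QRn)^{-4000\,wR/r}.\qquad∎$$

For fixed $Q$, $n$, and $r$, Theorem 3.1 shows that a worst-case accuracy $\varepsilon<1/4$ requires $\log(d/\varepsilon)=O(R\log^2(2R))$. Together with Theorem 2.3, this proves (1.1).

The logarithmic gap disappears for larger modes and longer words. If $2r\le2R\le n$ and $n^3\le Q$, then $w=1$ and $2QRn\le Q^2$. In this range Theorem 3.1 gives $R\ge c\,rk$, with $k$ as in Theorem 2.3, and that theorem achieves rank $C\,rk$ when $d\ge Ck$.

## 4. Application to iterative refinement.

### 4.1. Number of corrections.

Up to the errors made by recompression, an iterate of the method of [2] is a weighted sum of low precision corrections. Theorem 3.1 bounds their total rank from below. One might hope to spread this rank over many cheap corrections of bounded rank. The next result rules this out. Its proof is a Euclidean variant of the random restriction method of circuit complexity [9].

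**Theorem 4.1.** *Let $Q,R\ge1$, $w=\lceil\log_2(2R^2)\rceil$, and $d\ge w$. There is a unit rank-one tensor $X\in(\mathbb R^2)^{\otimes d}$ such that every real linear combination $F$ of $n_{\rm it}$ $Q$-bounded TTs, each of rank at most $R$, satisfies*

$$\|X-F\|^2\ge1-n_{\rm it}\,e^{-\tau d},\qquad\tau=(2QR)^{-CwR^2}.$$

*Proof.* Group the modes into $J=\lfloor d/w\rfloor$ blocks of size $D=2^w\in[2R^2,4R^2]$, and treat the leftover modes as in section 3.2. On one block, a $Q$-bounded TT consists of $D$ integer matrices $M(i)$, each with at most $R^2$ entries of modulus at most $(QR)^w$.

Siegel's lemma [5, sect. 2.9] states that $e<D$ homogeneous linear equations in $D$ unknowns, with integer coefficients bounded by $K\ge1$, have a nonzero integer solution bounded by $(DK)^{e/(D-e)}$. Thus $\sum_ip_iM(i)=0$ for some $p$ in the set

$$\mathcal S=\{p\in\mathbb Z^D\setminus\{0\}:\ \|p\|_\infty\le(2QR)^w\}.$$

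Contracting that block with $p$ annihilates the whole train.

By Lemma 3.3, Markov's inequality, and a union bound, there is a unit rank-one tensor $x\in\mathbb R^D$ with

$$|\langle p,x\rangle|\ge2^{-w/2}\big(2^{w+1}|\mathcal S|\big)^{-2}\quad\text{for all }p\in\mathcal S.$$

Take $X=x^{\otimes J}$. Write $p/\langle p,x\rangle=x+\xi_p$ with $\xi_p\perp x$, and set

$$\sigma=\Big(\sum_{p\in\mathcal S}(1+\|\xi_p\|^2)\Big)^{-1}.$$

Since $|\mathcal S|\le(3(2QR)^w)^{4R^2}$, we have $\sigma\ge(2QR)^{-CwR^2}$.

Let $\varphi$ be a random vector that takes each value $x\pm\xi_p$ with probability $\sigma/2$, and the value $x$ otherwise. Then $\langle\varphi,x\rangle=1$ and

$$\mathbb E\,\varphi\varphi^T=xx^T+\sigma\sum_p\xi_p\xi_p^T\preceq I .$$

The tensor product $\Phi$ of $J$ independent copies of $\varphi$ therefore satisfies $\langle\Phi,X\rangle=1$ and $\mathbb E\,\Phi\Phi^T\preceq I$.

Each block annihilates a given term of $F$ with probability at least $\sigma/2$, independently of the other blocks. Hence

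$$\|X-F\|^2\ge\mathbb E\,\langle\Phi,X-F\rangle^2\ge\Pr\big[\langle\Phi,F\rangle=0\big]\ge1-n_{\rm it}\,e^{-\sigma J/2}.$$

Since $J\ge d/(2w)$, the claim follows after increasing $C$. ∎

Fix the format and a bound on the rank of each correction, and suppose that the recompression errors of a refinement run sum to at most $1/4$. To reach an error of $1/4$ on the tensor of Theorem 4.1, the run needs at least $\frac34e^{\tau d}$ corrections, however they are computed and weighted. This is consistent with the analysis of [2], whose hypothesis on the low precision kernel involves a dimension-dependent constant. It shows that no kernel of bounded rank can provide a uniform contraction factor at all orders. The case $Q=R=1$ gives an exponential lower bound on the width of the sign decompositions of [14].

### 4.2. Role of the exponent range.

The proof of Theorem 3.1 uses the bounded range of the format through (3.2). The following observation shows that this assumption cannot be dropped.

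**Proposition 4.2.** *Let $X$ be a TT of order $d\ge3$, mode size $n$, and rank at most $r$. Let $b\ge1$, $0<\varepsilon<1$, and $k=\lceil\log_2(4d\sqrt r/\varepsilon)/b\rceil$. Then $X$ can be approximated to relative accuracy $\varepsilon$ by a TT of rank at most $n^2r\lceil\sqrt k\,\rceil$ whose entries have $b$-bit significands and unbounded exponents.*

*Proof.* Normalize the train. Call the positions $2,4,\dots$ that are smaller than $d$ *active*. Merge each odd core into the next active one, and merge the one or two trailing cores into the last active one. Each inactive core then only passes indices along and has entries in $\{0,1\}$. All bonds have dimension at most $n^2r$.

The merged cores have operator norm at most one and Frobenius norm at most $\sqrt r$. Absorb $\|X\|$ into one of them and truncate all their entries to $kb$ significant bits. By (1.2), the relative error is at most $(1+2^{1-kb}\sqrt r)^d-1\le\varepsilon$.

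Each truncated entry is a sum of $k$ numbers with $b$-bit significands. Arrange these in a square array of side $\lceil\sqrt k\,\rceil$, padded with zeros. Attach the row index to the left bond and the column index to the right bond, and make the neighboring inactive cores independent of these indices. Contraction sums the array. Each bond touches at most one active core, which gives the rank bound. ∎

## 5. Conclusion.

We have shown that a fixed number format can represent tensor trains of arbitrarily high order, down to accuracies that are exponentially small in the order. For fixed input rank and mode size, the worst-case rank is $\log(d/\varepsilon)$ up to a factor $(\log\log(d/\varepsilon))^2$. This rank cannot be spread over corrections of bounded rank, since exponentially many of those are needed.

Two questions remain open. The first is to close the logarithmic gap in (1.1), which we have done only when the mode size and the word length are large enough relative to the rank. The second concerns other networks. Theorem 2.2 covers hierarchical Tucker and isometric networks, but our lower bound is proved only for trains, and nodes of higher degree may allow smaller ranks.
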